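# On the Tails of Weak Regret in Dueling Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic dueling bandits with $K\ge3$ arms and a Condorcet winner. Let $H$ be the sum of the inverse gaps to the winner and $\Delta_*$ the smallest gap. Saad, Carpentier, Kocák and Verzelen bounded the expected weak regret by $O(\sqrt{KH/\Delta_*})$, uniformly in the horizon. We ask how far such guarantees can be strengthened to hold with probability $1-\delta$. Write $L=\log(1/\delta)$, and consider bounds of the form $H(1+L)^\beta$, up to logarithmic factors in $K/\Delta_*$. First, we prove that no algorithm satisfies such a bound for all instances and all $\delta$ if $\beta<3/2$. Second, we give one algorithm that satisfies it for every $\beta>3/2$. Third, we show that $\beta=1$ is attainable when either $\delta$ or $H$ is given to the learner. The lower bound also identifies the role of the smallest gap. For every list of gaps in $(0,1/4]$ and all small enough $\delta$, any algorithm whose expected weak regret is always finite has a $(1-\delta)$-quantile of order at least $KL/\Delta_*$ on some instance with those gaps. Our algorithm matches this order.

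## 1 Introduction

In a dueling bandit problem, a learner repeatedly chooses two of $K$ arms and observes a noisy comparison between them. A Condorcet winner is an arm that beats each other arm with probability above one half. Weak regret, introduced in [16], charges the learner only for the better of the two chosen arms. It models a user who is satisfied when one of the two items on display is their favorite.

Under this criterion, a learner that has found the winner can keep testing it at no cost. The expected regret can therefore stay bounded over an infinite horizon [5, 10, 11, 15], and the total regret is a single finite random variable.

The mean of this variable says little about unlucky runs. Saad, Carpentier, Kocák and Verzelen [11, Remark 6.1] observed in simulations that the Winner Stays algorithm occasionally loses the winner early and then accumulates a very large regret. This raises the question of how much of this risk is unavoidable.

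This paper shows that a small mean forces a heavy tail. An algorithm with small expected regret must ration the duels that omit its current favorite. Yet those duels may be the only quick way to discover that the favorite is wrong. We quantify this conflict and give an algorithm that nearly matches the resulting lower bound.

## 2 Problem setting

There are $K\ge3$ arms. Arm $i$ beats arm $k$ with probability $1/2+\Delta_{i,k}$, where the gap matrix $(\Delta_{i,k})$ is skew-symmetric and unknown. In round $t$, the learner chooses a pair $(I_t,J_t)$, possibly at random, and observes the outcome of their duel. Given the pair, the outcome is independent of the past. The choice $I_t=J_t$ is allowed.

**Assumption 2.1 (Condorcet winner).** *Some arm $k^*$ satisfies $\Delta_{k^*,i}>0$ for all $i\ne k^*$.*

Every instance in this paper satisfies this assumption. Write $\Delta_i=\Delta_{k^*,i}$ and $\Delta_*=\min_{i\neq k^*}\Delta_i$. The *gaps* of an instance are the numbers $(\Delta_i)_{i\ne k^*}$. The total weak regret and its quantiles are
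$$
R=\sum_{t\ge1}\min\{\Delta_{I_t},\Delta_{J_t}\},\qquad Q_\delta=\inf\{z:\mathbb P(R>z)\le\delta\},\quad \delta\in(0,1).
$$
For $s\ge1$, define
$$
H=\sum_{i\ne k^*}\frac1{\Delta_i},\qquad H_s=\sum_{i\ne k^*}\min\Big\{\frac1{\Delta_*},\frac s{\Delta_i}\Big\}.
$$
As $s$ grows, $H_s$ increases from $H_1=H$ to $(K-1)/\Delta_*$. Also, $K\le H\le H_s\le sH$. Throughout,
$$
L=\log(1/\delta),\qquad \ell=\log K+\log\log(4/\Delta_*),
$$
and $C$ denotes a numerical constant that may change from line to line.

## 3 Literature review and our contributions

### 3.1 Related work

Horizon-free bounds on expected weak regret were obtained in [5, 10]. The algorithm WR-TINF of [11] satisfies
$$
\mathbb E[R]\le C\sqrt{KH/\Delta_*}. \tag{1}
$$
The same paper shows that this order is optimal when all gaps are equal. Wang and Ding [15] bound the expected number of rounds that omit the winner, in terms of the smallest gap between any two arms. These results concern expectations. For the different task of identifying the winner with a given $\delta$, Saad, Thuot and Verzelen [12] separate the expectation of the sample complexity from its quantiles.

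Conflicts between mean and tail are known for ordinary bandits [6, 14]. The closest result in spirit is that of Gerchinovitz and Lattimore [7]. They show that in adversarial bandits, not knowing $\delta$ raises the dependence on the confidence from $\sqrt L$ to $L$. Our lower bound follows the same change-of-measure pattern, applied to a variant of the instances of [11]. The additional feature of weak regret is that duels against the apparent winner are free and unlimited, while all other duels are rationed. The interaction between these two kinds of duel produces the exponent $3/2$.

### 3.2 Main contributions

We address two questions.

(i) Can (1), or the smaller quantity $H$, be multiplied by $\log(1/\delta)$ to give a bound that holds at every confidence level?

(ii) If not, what is the best possible tail for a given mean?

The answer to (i) is no. Every algorithm that satisfies (1) has, on some instance and for small $\delta$, a quantile that exceeds $L\sqrt{KH/\Delta_*}$ by a factor of order $\sqrt K$ (Section 5).

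For (ii), consider the instances with $\Delta_*\ge1/(4K)$. Let $A\ge3\log K$, and let $L$ be at least a large constant times $A$. Among algorithms with $\mathbb E[R]=O(AH)$ on these instances, the best worst-case value of $Q_\delta/H$ is of order
$$
L\,\min\big\{\sqrt{L/A},\,K\big\}, \tag{2}
$$
up to a factor $\log^3(eL/A)$. This follows from Corollaries 4.2(b) and 5.2(b). Theorem 4.1 and Corollary 5.2(d) refine (2) to general lists of gaps, where the relevant quantity is $LH_{\sqrt{L/A}}$.

A toy model explains these rates informally. Suppose that the winner beats a runner-up by $\gamma/s$ and every other arm by $\gamma$, where $1\le s\le K$. Then $H$ is of order $K/\gamma$. Suppose also that the runner-up beats the remaining arms by $\gamma/s$.

If the runner-up were the winner, an algorithm with optimal mean could afford about $s^2/\gamma^2$ duels per arm that omit it. With probability $e^{-O(s^2)}$, those duels fail to reveal the true winner. The algorithm is then left to detect a gap $\gamma/s$ among $K$ challengers, which costs about $sH$ for each further unit of $L$. Taking $s$ of order $\sqrt L$ gives $HL^{3/2}$.

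## 4 Upper Bounds

The first algorithm needs no information about the gaps. The second is given an upper bound on $H$.

### 4.1 Algorithm 1: Weak Regret-Prod

The algorithm keeps one list of plausible winners for each confidence level. It combines the lists through a procedure that we call a *market*. A market uses the multiplicative update of [3], with weights tilted by the learning rates as in [8]. Playing a learner against itself goes back to [1, 13], and our analysis uses the self-bounding technique of [17].

A market has countably many lists $S_r\subseteq[K]$. List $r$ has three parameters:

- a sampling weight $\omega_r>0$, with $\sum_r\omega_r=1$;
- an exploration weight $\kappa_r\in[0,\omega_r]$;
- a threshold $L_r\in[1,\infty]$.

For each arm $i$, list $r$ and integer $m\ge0$, there is an *account*. Its rate and initial wealth are
$$
\eta_{r,m}=\frac{2^{-m}\omega_r}{4K},\qquad w_{i,r,m}=\frac{\omega_r}{K(m+1)(m+2)}.
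$$
The initial wealths sum to one. An account is *open* while $i\in S_r$. The market also keeps counters $N_{i,r}$ and $D_{i,r}$, initially zero, for the duels and net losses of arm $i$ when drawn from list $r$. Let $u_r$ be the uniform distribution on $S_r$, with $u_r=0$ if $S_r$ is empty.

> **One step of a market**
>
> 1. Form the probability distributions $p(i)\propto\sum_{r:\,i\in S_r}\sum_m\eta_{r,m}w_{i,r,m}$ and $q\propto p+\sum_r\kappa_ru_r$.
> 2. Draw a list index $\hat r\sim\omega$. If $S_{\hat r}$ is empty, end the step.
> 3. Draw $I\sim q$ and $J\sim u_{\hat r}$ independently, and play $(I,J)$. Set $Y=0$ if $I=J$. Otherwise, set $Y=1$ if $J$ wins and $Y=-1$ if $J$ loses.
> 4. Multiply the wealth of every open account $(i,r,m)$ by $1+\eta_{r,m}X_{i,r}$, where
> $$X_{i,r}=\frac{Y}{\omega_{\hat r}}\Big(|S_{\hat r}|\,\mathbf 1\{(i,r)=(J,\hat r)\}+\kappa_{\hat r}\Big).$$
> 5. Add $|Y|$ to $N_{J,\hat r}$ and $-Y$ to $D_{J,\hat r}$. If $L_{\hat r}<\infty$ and $D_{J,\hat r}>\sqrt{L_{\hat r}N_{J,\hat r}}$, remove $J$ from $S_{\hat r}$.

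The algorithm has one parameter $A\ge1$. Its *main market* has lists indexed by $r\in\{0,1,2,\dots\}\cup\{\infty\}$. For finite $r$,
$$
\omega_r=\frac1{2(r+1)(r+2)},\qquad \kappa_r=2^{-r}\omega_r^2,\qquad L_r=2^rA.
$$
The last list has $\omega_\infty=1/2$, $\kappa_\infty=0$ and $L_\infty=\infty$, so it never loses an arm.

Each finite $r$ also has a *side market*. Its only list is $S_r$, with sampling weight $1$, exploration weight $1$ and threshold $L_r$. Each market has its own accounts and counters. The set $S_r$ is shared, so a removal by either market applies to both.

> **Algorithm 1: WR-Prod**
>
> **Input:** $A\ge1$. Initialize every list to $[K]$.
>
> At each iteration, select side market $r$ with probability $\kappa_r$, and the main market with the remaining probability. Perform one step of the selected market, unless it is a side market with fewer than two arms.

An iteration uses at most one round. The main market is selected with probability at least $1/2$.

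The side market makes $S_r$ shrink while it contains many arms with large gaps. This happens even if the main market favors a wrong arm that barely beats them. The exploration weights decrease slightly faster than $1/L_r$, which keeps the combined cost of all lists small on typical runs.

**Theorem 4.1.** *Run Algorithm 1 with any $A\ge1$. For any instance and any $\delta\in(0,1)$, let $\bar L=A+L+\ell$ and $s=\sqrt{\bar L/A}$. Then*
$$
Q_\delta\le C\,\bar L\,\min\Big\{H_s\log^3(es),\ \frac K{\Delta_*}\Big\}.
$$

**Corollary 4.2.** *Algorithm 1 has the following guarantees.*

*(a) With $A=1$, for every instance and every $\delta$,*
$$Q_\delta\le CH(\ell+L)^{3/2}\log^3\big(e(\ell+L)\big).$$

*(b) On every instance with $\ell\le A$, we have $\mathbb E[R]\le CAH$. On these instances, for every $L\ge A$,*
$$Q_\delta\le CHL\min\big\{\sqrt{L/A}\,\log^3(eL/A),\ K\big\}.$$

*(c) If $\delta$ is given and $A=1+L$, then $Q_\delta\le C\ell^2H(1+L)$ on every instance.*

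The proofs are in Section C. Part (a) gives every exponent $\beta>3/2$ with a single algorithm.

### 4.2 Algorithm 2: Weak Regret-Credit

Corollary 4.2(c) shows that knowing $\delta$ restores the exponent $1$. Knowing $H$ does so too. We use the budgeted incumbent of Assadi and Wang [2], with matches that end at the first passage of a random walk, as in [4].

> **Algorithm 2: WR-Credit**
>
> **Input:** $B$. Set $b=\lceil B/K\rceil$. Start with any incumbent $a$ and zero credit. Repeat:
>
> 1. Add $b$ to the credit, and draw $i$ uniformly from $[K]$.
> 2. If $i\ne a$, play $(a,i)$ repeatedly, paying one unit of credit per duel. Stop when $a$ leads this match by one win or the credit reaches zero.
> 3. If the match stopped without $a$ in the lead, make $i$ the incumbent.

**Theorem 4.3.** *If $B\ge H$, then Algorithm 2 satisfies $Q_\delta\le10B\log(2/\delta)$ for every $\delta\in(0,1)$.*

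The proof is in Section D.

## 5 Lower Bound

A *gap list* is a sequence $d=(d_1,\dots,d_{K-1})$ with $0<d_1\le\dots\le d_{K-1}\le1/4$. Fix a gap list and an integer $n$ with $2\le n\le K-1$. In this section, label the arms $0,\dots,K-1$.

The reference instance $M^{(0)}$ is defined as follows:

- arm $0$ beats each of the arms $1,\dots,n$ by $d_1$;
- each of the arms $0,\dots,n$ beats each arm $k>n$ by $d_k$;
- all other pairs are tied.

For $1\le i\le n$, the instance $M^{(i)}$ differs from $M^{(0)}$ only in the duels between $i$ and the other arms of $\{0,\dots,n\}$. Arm $i$ now beats arm $0$ by $d_1$, and it beats the remaining $n-1$ of these arms by $d_2,\dots,d_n$. Thus $i$ is the Condorcet winner of $M^{(i)}$, and its gaps are exactly $d$.

**Theorem 5.1.** *Let $A\ge1$, and suppose that an algorithm satisfies $\mathbb E[R]\le An/d_1$ on $M^{(0)}$. If $L\ge3000A(d_n/d_1)^2$, then on at least one of $M^{(1)},\dots,M^{(n)}$,*
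$$
Q_\delta\ge\frac{nL}{4000\,d_1}.
$$

The hypothesis concerns a single instance. For $n=K-1$, that instance belongs to the equal-gap class of [11], and any algorithm satisfying (1) meets the hypothesis with $A$ a numerical constant.

For example, take $d=(1/(4K),1/4,\dots,1/4)$. Then (1) is $O(K^{3/2})$, whereas Theorem 5.1 gives a quantile of order at least $K^2L$ for $L\ge CK^2$. This is the factor $\sqrt K$ announced in Section 3.2.

**Corollary 5.2.** *Let $A\ge1$.*

*(a) Suppose that an algorithm has finite expected regret on every instance. For every gap list $d$ and all small enough $\delta$, some instance with gaps $d$ has $Q_\delta\ge(K-1)L/(4000d_1)$.*

*(b) Suppose that $\mathbb E[R]\le AH$ on all instances whose gaps are equal and at least $1/(4K)$. If $L\ge3000A$, then some instance with $\Delta_*\ge1/(4K)$ has*
$$
Q_\delta\ge\frac{HL}{8000}\min\Big\{\sqrt{\frac L{3000A}},\ K\Big\}.
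$$

*(c) Fix $c_1,c_2>0$ and $\beta<3/2$. For all large $K$, no algorithm satisfies*
$$Q_\delta\le c_1\log^{c_2}(K/\Delta_*)\,H(1+L)^\beta$$
*for all instances and all $\delta$.*

*(d) Let $s\ge1$, and let $d$ be a gap list with $d_2\le sd_1$. Suppose that $\mathbb E[R]\le AH$ on all instances with $\Delta_*\ge d_1$. If $L\ge3000A(2+\log K)s^2$, then some instance whose sorted gaps are coordinatewise at least $d$ has*
$$
Q_\delta\ge\frac{L\,H_s(d)}{4000(1+\log K)},
$$
*where $H_s(d)$ is $H_s$ computed from $d$.*

The proofs are in Section E. For small $\delta$, part (a) matches the second bound of Theorem 4.1 up to a numerical constant.

Part (d) compares with the first bound. The quantity $H_s$ does not increase when gaps increase, and $H_{s'}\le(s'/s)H_s$ for $s'\ge s$. Hence, when $\ell\le A$ and $s$ is as large as (d) permits, the two bounds agree up to a factor $C\log^{3/2}(K)\log^3(eL/A)$.

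## 6 Conclusion and limitations

When neither the gaps nor the confidence level is known, the critical exponent of $\log(1/\delta)$ in bounds proportional to $H$ is $3/2$. Knowing either $H$ or $\delta$ brings it down to $1$. The scale $K/\Delta_*$ can greatly overestimate the best attainable mean, but it governs the worst-case far tail for every gap list.

Our upper bound carries a factor $\log^3(es)$, so we do not decide whether $\beta=3/2$ itself is attainable. We have not optimized the term $\ell$ or the constants. The lower bound concerns small probabilities: losing a factor $s$ requires $L$ of order $s^2$. Algorithm 1 maintains countably many accounts, and we do not address its computational cost. Finally, the bounds use only the gaps to the winner. The dependence of the tail on the rest of the matrix remains open.

# Appendix

## A Preliminary results

In Sections A–C, $t$ indexes iterations, and $\mathbb E_{t-1}$ conditions on everything before iteration $t$. We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever reaches $e^x$ with probability at most $e^{-x}$.

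**Lemma A.1.** *Let $(Z_t)$ be adapted with $|Z_t|\le1$, and let $x>0$. With probability at least $1-e^{-x}$, for all $T$,*
$$
\sum_{t\le T}Z_t\le\sum_{t\le T}\mathbb E_{t-1}[Z_t+Z_t^2]+x.
$$

*Proof.* Since $e^z\le1+z+z^2$ for $z\le1$, we have $\mathbb E_{t-1}[e^{Z_t}]\le\exp(\mathbb E_{t-1}[Z_t+Z_t^2])$. Apply Ville's inequality to the resulting supermartingale. ∎

**Lemma A.2.** *For finite $r$, Algorithm 1 ever removes $k^*$ from $S_r$ with probability at most $6\log(4/\Delta_*)e^{-L_r/4}$.*

*Proof.* Consider the counters $(N,D)$ of $k^*$ for this list, in either of the two markets that use it. Whenever $N$ increases, $D$ changes by $\pm1$ with conditional mean at most $-2\Delta_*$. By Hoeffding's lemma,
$$\exp\big(\lambda D+2\lambda\Delta_*N-\lambda^2N/2\big)$$
is a supermartingale for each $\lambda>0$.

For an integer $k\ge0$, take $\lambda=\frac12\sqrt{2^{-k}L_r}$. If a removal occurs with $2^k\le N<2^{k+1}$, the exponent is at least $L_r/4+\Delta_*2^{k/2}$. Moreover,
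$$
\sum_{k\ge0}e^{-\Delta_*2^{k/2}}\le2+2\log_2(1/\Delta_*)\le3\log(4/\Delta_*).
$$
Ville's inequality and a union bound over $k$ and the two markets give the claim. ∎

## B Analysis of a market

Fix one market of Algorithm 1. In this section, $(\omega_r,\kappa_r,L_r)$ are the parameters of that market. Let $\theta_t$ be the conditional probability that it takes a step at iteration $t$. Let $S_{r,t}$, $u_{r,t}$ and $q_t$ be its lists and distributions at the start of that iteration. Terms with $\theta_t=0$ are read as zero.

For measures $v,v'$ on the arms, write
$$g(v)=\sum_iv(i)\Delta_i,\qquad \Delta(v,v')=\sum_{i,k}v(i)v'(k)\Delta_{i,k}.$$
Because $\sum_r\kappa_r\le1$, the definition of $q_t$ gives
$$
\sum_r\kappa_ru_{r,t}\le2q_t. \tag{3}
$$
Define
$$
G_T=\sum_{t\le T}\theta_t\,g(q_t),\qquad
V_T^r=\sum_{t\le T}\theta_t\frac{|S_{r,t}|}{\omega_r}\big(1-q_t(k^*)\big),
$$
$$
M_T^{i,r}=\sum_{t\le T}\theta_t\,\omega_r\,u_{r,t}(i)\big(1-q_t(i)\big).
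$$
Every arm other than $k^*$ has gap at least $\Delta_*$, so
$$
\sum_{t\le T}\theta_t\big(1-q_t(k^*)\big)\le G_T/\Delta_*. \tag{4}
$$

**Lemma B.1.** *Fix $x>0$ and an account $(k^*,r,m)$, with rate $\eta$ and initial wealth $w_0$. With probability at least $1-3e^{-x}$, for all $T$ such that $k^*\in S_{r,T}$,*
$$
2G_T\le\frac{2x+\log(1/w_0)}\eta+20\eta V_T^r+E_T,
$$
*where*
$$
E_T=\sum_{r':\,\kappa_{r'}>0}\frac{\kappa_{r'}}{\omega_{r'}}\sum_{i}\Big(\sqrt{2L_{r'}M_T^{i,r'}}+2L_{r'}+x+\log\frac K{\omega_{r'}}\Big).
$$

*Proof.* **Total wealth.** Given $I$ and $J$, the mean of $Y$ is $2\Delta_{J,I}$. Given that a step occurs, an open account $(i,r',m')$ therefore has
$$
\mathbb E[X_{i,r'}]=2\sum_kq(k)\Delta_{i,k}+2\sum_{r''}\kappa_{r''}\Delta(u_{r''},q).
$$
By the definition of $p$, the mean change in total wealth is proportional to
$$\Delta\Big(p+\sum_{r''}\kappa_{r''}u_{r''},\ q\Big).$$
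This is a multiple of $\Delta(q,q)$, which is zero by skew-symmetry.

All multipliers lie in $[1/2,3/2]$, and closed accounts keep their wealth. Total wealth is thus a nonnegative martingale that starts at $1$. With probability at least $1-e^{-x}$, the wealth $w_T$ of the fixed account satisfies $\log w_T\le x$ for all $T$.

**The winner's account.** Write $X_{k^*,r}=\xi_t+\zeta_t$, where
$$
\xi_t=Y\frac{|S_{r,t}|}{\omega_r}\mathbf 1\{(J,\hat r)=(k^*,r)\},\qquad \zeta_t=Y\frac{\kappa_{\hat r}}{\omega_{\hat r}}.
$$
Set both to zero if the market plays no duel or the account is closed. Then $|\eta\xi_t|\le1/4$ and $|\eta\zeta_t|\le1/4$. While the account is open,
$$
\mathbb E_{t-1}[\xi_t]=2\theta_tg(q_t),\qquad
\mathbb E_{t-1}[\xi_t^2]=\theta_t\frac{|S_{r,t}|}{\omega_r}\big(1-q_t(k^*)\big).
$$
If $Y\neq0$, then $I\ne k^*$ or $J\ne k^*$. Using $\kappa_{r'}\le\omega_{r'}$ and (3), we get
$$
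\mathbb E_{t-1}[\zeta_t^2]\le\theta_t\sum_{r'}\kappa_{r'}\Big(1-q_t(k^*)+\sum_{i\ne k^*}u_{r',t}(i)\Big)\le3\theta_t\big(1-q_t(k^*)\big).
$$

Put $y_t=\eta^2(\xi_t^2+\zeta_t^2)\le1/8$ and $Z_t=-\eta\xi_t+2y_t$. Then $|Z_t|\le1$ and $Z_t^2\le2y_t+8y_t^2\le3y_t$. By Lemma A.1, with probability at least $1-e^{-x}$, for all $T$ in the statement,
$$
\sum_{t\le T}Z_t\le-2\eta G_T+20\eta^2V_T^r+x.
$$
The inequality $\log(1+z)\ge z-z^2$, valid for $|z|\le1/2$, gives
$$\log(w_T/w_0)\ge\sum_{t\le T}(\eta\zeta_t-Z_t).$$
Combining these two bounds with $\log w_T\le x$ yields
$$
2G_T\le\frac{2x+\log(1/w_0)}\eta+20\eta V_T^r-\sum_{t\le T}\zeta_t.
$$

**The counters.** With the counters evaluated after iteration $T$,
$$
-\sum_{t\le T}\zeta_t=\sum_{r':\,\kappa_{r'}>0}\frac{\kappa_{r'}}{\omega_{r'}}\sum_iD_{i,r'}.
$$
The removal rule ensures that $D_{i,r'}\le\sqrt{L_{r'}N_{i,r'}}+1$.

The increments of $N_{i,r'}$ lie in $\{0,1\}$, and their conditional means sum to $M_T^{i,r'}$. By Lemma A.1 and a union bound, with probability at least $1-e^{-x}$,
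$$
N_{i,r'}\le2M_T^{i,r'}+x+\log(K/\omega_{r'})\qquad\text{for all }i,r',T.
$$
Now use $\sqrt{a+b}\le\sqrt a+\sqrt b$, $\sqrt{ab}\le a+b$ and $L_{r'}\ge1$. This gives $-\sum_{t\le T}\zeta_t\le E_T$. ∎

## C Proofs of Theorem 4.1 and Corollary 4.2

From now on, $(\omega_r,\kappa_r,L_r)$ are the parameters of the main market. Put $x=\log(11/\delta)\le C\bar L$ and $\Lambda=\log(es)$. Let $r$ be the smallest index with $L_r\ge12\bar L$. Since $L_0=A\le\bar L$,
$$
L_r\le24\bar L,\qquad 2^r\le24s^2,\qquad 1/\omega_r\le C\Lambda^2. \tag{5}
$$
By Lemma A.2, $k^*$ stays in $S_r$ forever with probability at least $1-e^{-x}$. Below we apply Lemma B.1 to three deterministic accounts, and Lemma A.1 once more. All these events hold together with probability at least $1-11e^{-x}=1-\delta$, and we work on their intersection.

Call an arm $i\ne k^*$ *near* if $\Delta_i\le s\Delta_*$, and *far* otherwise. Let $n\ge1$ be the number of near arms, and let $h=\sum_{i\text{ far}}1/\Delta_i$. Then
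$$H_s=n/\Delta_*+sh.$$
Call iteration $t$ *crowded* if $|S_{r,t}|\ge2n+2$. Lists only shrink, so the crowded iterations form an initial segment.

**Step 1: the side market limits crowding.** We claim that
$$
\kappa_r\sum_{t\text{ crowded}}|S_{r,t}|\le Ch^2\bar L. \tag{6}
$$
We may assume that some iteration is crowded. Then at least $K/2$ arms are far, so $h\ge K$. In this step, $q_t$, $G_T$, $V_T$ and $E_T$ refer to side market $r$. Fix a crowded iteration $T$, so that $\theta_t=\kappa_r$ for all $t\le T$.

For $t\le T$, at least half of $S_{r,t}$ is far. Cauchy–Schwarz gives
$$(|S_{r,t}|/2)^2\le h\,|S_{r,t}|\,g(u_{r,t}).$$
By (3), it follows that $|S_{r,t}|\le8h\,g(q_t)$. Hence
$$
V_T\le\kappa_r\sum_{t\le T}|S_{r,t}|\le8hG_T. \tag{7}
$$

To bound $E_T$, let $\bar M_i=\kappa_r\sum_{t\le T}u_{r,t}(i)$, which is at least $M_T^{i,r}$. The arms of $S_{r,T}$ share the largest value of $\bar M_i$, and at least $n+1$ of them are far. Only $n+1$ arms in total are not far. Therefore
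$$
\sum_i\sqrt{\bar M_i}\le2\sum_{i\text{ far}}\sqrt{\bar M_i}\le2\Big(h\sum_i\Delta_i\bar M_i\Big)^{1/2}\le2\sqrt{2hG_T}.
$$
By (5) and $K\le h$,
$$
E_T\le4\sqrt{L_rhG_T}+CK\bar L\le G_T/2+Ch\bar L.
$$

Choose the account of $k^*$ with the largest rate $\eta\le1/(320h)$. Since $h\ge K$, we have $\eta\ge1/(640h)$. Its index satisfies $2^m\le160/\Delta_*$, so $\log(1/w_0)\le C\bar L$. By (7), $20\eta V_T\le G_T/2$. Lemma B.1 now gives $G_T\le Ch\bar L$, and (7) proves (6).

**Step 2: the term $E_T$ of the main market.** From here on, all quantities refer to the main market. Sums over $r'$ run over finite indices. We have
$$\sum_{r'}\frac{\kappa_{r'}L_{r'}}{\omega_{r'}}=\frac A2,\qquad
\sum_{r'}\frac{\kappa_{r'}}{\omega_{r'}}\sum_i\Delta_iM_T^{i,r'}\le2G_T,$$
where the inequality follows from (3). Cauchy–Schwarz gives
$$
\sum_{r'}\frac{\kappa_{r'}}{\omega_{r'}}\sum_{i\ne k^*}\sqrt{L_{r'}M_T^{i,r'}}\le\sqrt{AHG_T}.
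$$
By (4), $M_T^{k^*,r'}\le G_T/\Delta_*\le HG_T$. Since $\kappa_{r'}/\omega_{r'}=2^{-r'}\omega_{r'}$, the corresponding sum for $i=k^*$ is also at most $\sqrt{AHG_T}$. The remaining terms of $E_T$ sum to at most $CK\bar L$. Thus
$$
E_T\le2\sqrt{2AHG_T}+CK\bar L\le G_T/2+CH\bar L. \tag{8}
$$

**Step 3: the bound through $S_r$.** Split $V_T^r$ into crowded iterations and the rest. Use (6) for the former. For the latter, use $|S_{r,t}|\le3n$ and (4). This gives
$$
V_T^r\le\frac{Ch^2\bar L}{\omega_r\kappa_r}+\frac{3nG_T}{\omega_r\Delta_*}.
$$
Put $P=\Lambda^3H_s$. By (5), $1/(\omega_r\kappa_r)=2^r/\omega_r^3\le Cs^2\Lambda^6$. Hence, for a numerical constant $C_1$,
$$
V_T^r\le C_1\big(P^2\bar L+PG_T\big).
$$

By (5) and $H_s\ge K$, there is a numerical constant $C_2\ge40C_1$ with $1/(C_2P)\le\omega_r/(4K)$. Choose the account $(k^*,r,m)$ with the largest rate $\eta\le1/(C_2P)$. Then $\eta\ge1/(2C_2P)$ and $2^m\le C\Lambda^3/\Delta_*$, so $\log(1/w_0)\le C\bar L$. Also,
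$$20\eta V_T^r\le(P\bar L+G_T)/2.$$
Lemma B.1, (8) and $H\le P$ give $G_T\le CP\bar L$ for all $T$.

**Step 4: the bound through $S_\infty$.** By (4), $V_T^\infty\le2KG_T/\Delta_*$. Choose the account $(k^*,\infty,m)$ with the largest rate $\eta\le\Delta_*/(80K)$. Then
$$\eta\ge\frac{\Delta_*}{160K},\qquad \log(1/w_0)\le C\bar L,\qquad 20\eta V_T^\infty\le G_T/2.$$
Lemma B.1 and (8) give $G_T\le CK\bar L/\Delta_*$ for all $T$.

**Step 5: from $G_T$ to regret.** A duel of the main market costs at most $\Delta_I$. A duel of a side market costs at most $\Delta_J$. By (3) and $\theta_t\ge1/2$, the conditional mean loss of iteration $t$ is at most
$$
\theta_tg(q_t)+\sum_{r'}\kappa_{r'}g(u_{r',t})\le5\theta_tg(q_t).
$$
Lemma A.1, applied to the losses, gives $R\le10\sup_TG_T+x$. Steps 3 and 4 complete the proof of Theorem 4.1. ∎

**Proof of Corollary 4.2.** We use $H_s\le sH$, $K/\Delta_*\le KH$ and $\ell\ge1$.

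(a) With $A=1$, we have $s^2=\bar L\le2(\ell+L)$.

(b) If $\ell\le A$, then $\bar L\le A(2+L)$. Thus $Q_\delta\le CAH(2+L)^2$ for every $\delta$, and
$$\mathbb E[R]=\int_0^1Q_\delta\,d\delta\le CAH.$$
If also $L\ge A$, then $\bar L\le3L$, which gives the quantile bound.

(c) With $A=1+L$, we have $s^2\le2+\ell$ and $\bar L=s^2A$. Use $s\log^3(es)\le Cs^2$. ∎

## D Proof of Theorem 4.3

Let $a_k$ be the incumbent at the $k$-th draw. Credit is spent only by the incumbent that received it, so
$$R\le b\sum_k\Delta_{a_k}.$$
Since $B\ge H\ge K$, we also have $Kb\le2B$. Let $\tau$ be the length that a match would have with unlimited credit, with $\tau=0$ when the incumbent draws itself.

**The winner stays with probability at least one half.** If $k^*$ is the incumbent, its match against $i\neq k^*$ has $\mathbb E[\tau]=1/(2\Delta_i)$. Over successive draws, the lengths $\tau_1,\tau_2,\dots$ are i.i.d. with mean $H/(2K)\le b/2$. The winner is never replaced if $\tau_1+\dots+\tau_k\le kb$ for all $k$. The running averages form a nonnegative reverse martingale, so Doob's maximal inequality gives
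$$
\mathbb P\Big(\sup_k\frac{\tau_1+\dots+\tau_k}k>b\Big)\le\frac12.
$$
Let $N$ be the number of times that $k^*$ takes over from another arm. It follows that $\mathbb P(N>j)\le2^{-j}$ for all integers $j\ge0$.

**Regret forces takeovers.** Suppose that $a_k\ne k^*$ and that $k^*$ is drawn. By the gambler's ruin formula,
$$
\mathbb P(\tau=\infty)=1-\frac{1/2-\Delta_{a_k}}{1/2+\Delta_{a_k}}\ge2\Delta_{a_k},
$$
and on this event $k^*$ takes over. The indicator $F_k$ of a takeover by $k^*$ at draw $k$ therefore has conditional mean at least $2\Delta_{a_k}/K$.

Apply Lemma A.1 to $-F_k/2$ with $x=\log(2/\delta)$. With probability at least $1-\delta/2$, the conditional means sum to at most $2N+4x$. With probability at least $1-\delta/2$, we have $N\le\lceil\log_2(2/\delta)\rceil\le3x$. On both events,
$$R\le Kb(N+2x)\le10Bx.\qquad∎$$

## E Proofs of Theorem 5.1 and Corollary 5.2

**Proof of Theorem 5.1.** Put
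$$\rho=(d_n/d_1)^2\ge1,\qquad T=\Big\lceil \frac{nL}{500d_1^2}\Big\rceil.$$
Let $\mathbb P_i$ be the law of the first $T$ rounds under $M^{(i)}$. Within these rounds, define:

- $N_i$, the number of duels that involve arm $i$;
- $Z$, the number of duels between two distinct arms of $\{1,\dots,n\}$;
- $Z_i$, the number of those $Z$ duels that involve arm $i$.

Then $\sum_{i=1}^nN_i\le T+Z$ and $\sum_{i=1}^nZ_i=2Z$.

**Choice of the alternative.** Under $M^{(0)}$, each duel counted by $Z$ costs $d_1$. Hence $\mathbb E_0[Z]\le An/d_1^2$. Since $L\ge3000A\rho$,
$$
\sum_{i=1}^n\mathbb E_0[N_i+\rho Z_i]\le T+\frac{3\rho An}{d_1^2}\le\frac{3T}2.
$$
Fix $i$ with $\mathbb E_0[N_i+\rho Z_i]\le3T/(2n)$, and let $\mathcal E=\{N_i\le7T/8\}$. Since $n\ge2$, Markov's inequality gives $\mathbb P_0(\mathcal E)\ge1/7$.

**Change of measure.** By the chain rule [9, Lemma 15.1], $\mathrm{KL}(\mathbb P_0,\mathbb P_i)$ is the sum, over pairs of arms, of the expected number of duels under $\mathbb P_0$ times the divergence of one duel. The Bernoulli divergence satisfies
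$$\mathrm{kl}(a,b)\le\frac{(a-b)^2}{b(1-b)}\le\frac{16}3(a-b)^2\qquad\text{for }b\in[1/4,3/4].$$
The two instances differ by $2d_1$ on the pair $\{0,i\}$, and by at most $d_n$ on the pairs counted by $Z_i$. They agree on all other pairs. Therefore
$$
\mathrm{KL}(\mathbb P_0,\mathbb P_i)\le\frac{64}3d_1^2\,\mathbb E_0[N_i+\rho Z_i]\le\frac{32d_1^2T}n\le0.064L+1.
$$
Data processing and $\mathrm{kl}(a,b)\ge a\log(1/b)-\log2$ now give
$$
\log\frac1{\mathbb P_i(\mathcal E)}\le7(0.064L+1+\log2)<L.
$$
Thus $\mathbb P_i(\mathcal E)>\delta$.

On $\mathcal E$, at least $T/8$ rounds omit arm $i$. Under $M^{(i)}$, each of them costs at least $d_1$. Hence $Q_\delta\ge d_1T/8\ge nL/(4000d_1)$. ∎

**Proof of Corollary 5.2.**

(a) Take $n=K-1$. The hypothesis of Theorem 5.1 holds with some finite $A$.

(b) Let $\sigma=\min\{\sqrt{L/(3000A)},K\}\ge1$. Apply Theorem 5.1 with $n=K-1$ and $d=(1/(4\sigma),1/4,\dots,1/4)$. The resulting instance has
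$$H=4(\sigma+K-2)\le8(K-1),\qquad Q_\delta\ge\frac{(K-1)\sigma L}{1000}\ge\frac{HL\sigma}{8000}.$$

(c) We may assume that $\beta\ge1$. Suppose that an algorithm satisfies the stated bound. Integrating over $\delta$ gives $\mathbb E[R]\le AH$ whenever $\Delta_*\ge1/(4K)$, with $A=c_3\log^{c_2}(4K^2)\ge1$ and $c_3$ independent of $K$. Apply (b) with $L=3000AK^2$ to get
$$
\frac{LK}{8000}\le c_1\log^{c_2}(4K^2)\,(1+L)^\beta.
$$
This bounds $K^{3-2\beta}$ by a constant times a fixed power of $\log K$, which is false for large $K$.

(d) Let $e_k=\max\{d_1,d_k/s\}$, so that $H_s(d)=\sum_k1/e_k$. Choose $n$ to maximize $n/e_n$. Since $e_1=e_2$, we have $n\ge2$. By maximality,
$$
H_s(d)\le\frac n{e_n}\sum_{k<K}\frac1k\le\frac n{e_n}(1+\log K).
$$
Define the gap list $d'_k=\max\{d_k,e_n\}$. It dominates $d$, and it satisfies $d'_1=e_n$ and $d'_n=d_n\le se_n$. The reference instance built from $(d',n)$ has smallest gap $e_n\ge d_1$ and
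$$
H=\frac n{e_n}+\sum_{k>n}\frac1{d_k}\le\frac n{e_n}(2+\log K).
$$
Theorem 5.1 therefore applies to $(d',n)$, with $A(2+\log K)$ in place of $A$. It gives an instance with gaps $d'$ on which
$$Q_\delta\ge\frac{nL}{4000\,e_n}\ge\frac{L\,H_s(d)}{4000(1+\log K)}.\qquad∎$$
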